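# Mean-Field Inference of Sparse Networks in LDL Coordinates: Exact Zeros Force Chordal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The BISN method of Yu et al. (2020) learns a Gaussian graphical model with a variational distribution that factorizes over the LDL decomposition of the precision matrix. We ask how far such a distribution can go in determining the graph by itself. For priors that allow exact zeros and have a density on each graph, it can only select chordal graphs, whatever the data and the ordering of the variables. On $\Delta$-regular graphs of growing girth, its $F_1$-score is therefore at most $4/(\Delta+2)+o(1)$ at *every* sample size. This is the score of a spanning tree. For horseshoe and Gaussian spike-and-slab priors with a prescribed scale polynomially below the noise level, we characterize the graph selected at the variational optimum, in fixed dimension and for a generic precision matrix. The governing criterion is BIC plus a combinatorial penalty, and it can favor false edges under every ordering. Finally, we change coordinates while keeping full factorization and positive definiteness. With a suitable point-mass prior, the variational optimum then has $F_1$-score tending to one on the same regular graphs, given bounded eigenvalues and edge weights bounded away from zero, whenever the sample size grows faster than the logarithm of the dimension. This last guarantee is statistical and carries no run time bound.

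**Keywords:** Gaussian Graphical Models, Structure Learning, Variational Bayes, LDL Decomposition, Chordal Graphs, Lower Bounds.

## 1. Introduction

Networks of genes, stocks and brain regions are often estimated through the zeros of a precision matrix $K$. Bayesian methods suit this task because the posterior itself can say which edges are present. To make them fast, Yu et al. (2020) write $K=LDL^T$ and approximate the posterior by a distribution under which all entries of $L$ and $D$ are independent. Their method, BISN, is automatically positive definite and has a closed-form evidence lower bound (ELBO). An iteration costs $\mathcal O(p^2)$ for $p$ variables. They stress that the prior is placed on $K$, so the model neither depends on the ordering nor requires $L$ to be sparse.

The horseshoe prior in BISN produces no exact zeros, so a further rule is needed to extract a graph. A natural improvement is to let the prior set entries to zero, or shrink them far below the noise level. In this paper, we determine what the LDL factorization permits in that direction. The related literature falls into three groups.

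The first group concerns sparse Cholesky factors. Elimination can avoid fill-in exactly for chordal graphs (Rose, 1970). For these graphs, conjugate priors give the Cholesky factor strong independence properties (Roverato, 2000). For other graphs, some entries of the factor are functions of the rest (Atay-Kayis and Massam, 2005). Our starting point is a converse: independence forces chordality, with no conjugacy assumption.

The second group concerns variational asymptotics. Mean-field methods are consistent in regular models (Wang and Blei, 2019), where the ELBO behaves like BIC (Zhang and Yang, 2023). In singular models, the coefficient of $\log n$ can differ (Watanabe and Watanabe, 2006). In sparse regression, factorized spike-and-slab approximations attain optimal rates (Ray and Szabó, 2022). General rate theorems compare the optimum with one well-chosen member of the family (Alquier and Ridgway, 2020; Zhang and Gao, 2020), a strategy that we also use.

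The third group concerns exact posteriors for sparse precision matrices. With $s$ edges and $n$ samples, Banerjee and Ghosal (2015) and Sagar et al. (2021) obtain squared Frobenius error of order $(p+s)\log p/n$ when this quantity tends to zero. These results cover neither variational approximations nor $p>n$.

Table 1: Graph selection by fully factorized variational distributions.

| Coordinates | Prior | Setting | Outcome |
|---|---|---|---|
| LDL | Any with a density on each graph | $\Delta$-regular, growing girth, any $n$ | $F_1\le 4/(\Delta+2)+o(1)$ |
| LDL | Horseshoe, prescribed small scale | Fixed $p$-cycle, generic weights, $n\to\infty$ | $p-3$ false edges |
| Mixed | Point-mass prior (8) | $\Delta$-regular, weights as in Corollary 2, $n/\log p\to\infty$ | $F_1\to1$ |

Our contributions, compared in Table 1, are as follows.

1. We prove an asymptotically sharp ceiling on the $F_1$-score of LDL mean-field inference with exact zeros. It holds for arbitrary factors, orderings and optimization algorithms (Theorem 1).
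2. For two continuous priors with a prescribed small scale, we derive the criterion that replaces BIC in fixed dimension, for generic weights (Theorem 2). We also show that, on a four-cycle, consistent fixed points of the BISN updates leave one zero entry with variance at least of order $1/n$, however the global scale is chosen (Proposition 3).
3. We construct a fully factorized, positive definite and order-invariant family without this ceiling. For bounded degrees, bounded eigenvalues and edge weights bounded below, its optimum makes $o(p)$ edge errors when $n/\log p\to\infty$ and the prior is suitably chosen (Theorem 3).

The lower bounds concern the sparsity that the variational distribution itself assigns. They do not cover thresholding its mean above the noise level, and they do not contradict the experiments of Yu et al. (2020).

Section 2 fixes the notation. Sections 3 and 4 treat exact zeros and continuous shrinkage. Section 5 gives the new family, and Section 6 concludes. Proofs are in the appendices.

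## 2. Bayesian Formulation and Variational Families

We observe $n$ independent samples from $\mathcal N(0,(K^*)^{-1})$ in dimension $p\ge2$, with empirical covariance $S$. Up to a constant, the log-likelihood is

$$\ell(K)=\frac n2\big(\log\det K-\operatorname{tr}(SK)\big).\tag{1}$$

We identify a graph with its edge set and write $jk$ for the pair $\{j,k\}$. Let $\mathcal E(K)=\{jk:j\ne k,\ K_{jk}\neq0\}$, $G=\mathcal E(K^*)$ and $s=|G|$. An estimate $H$ has score

$$F_1(H)=\frac{2|H\cap G|}{|H|+|G|}=1-\frac{|H\triangle G|}{|H|+|G|}.\tag{2}$$

Let $\mu$ be the sum, over all graphs $H$, of Lebesgue measure on $\{K\succ0:\mathcal E(K)=H\}$. We call a prior *regular* if it has a density with respect to $\mu$ and its posterior is proper. Examples are proper point-mass spike-and-slab priors and G-Wishart priors with any distribution on graphs.

Write $K=LDL^T$, with $L$ unit lower triangular and $D=\operatorname{diag}(D_1,\dots,D_p)$, so that

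$$K_{jl}=\sum_{k}D_kL_{jk}L_{lk}.\tag{3}$$

A distribution $q$ is *LDL mean-field* if all $D_k$ and all $L_{jk}$ with $j>k$ are independent. The factors are arbitrary and may have atoms. We write $\langle\cdot\rangle$ and $\operatorname{Var}$ for moments under $q$, and $\mathbb E$ for expectation over the data.

A graph $H$ is *filled* if $k<l<j$ and $jk,lk\in H$ imply $jl\in H$. A graph is chordal exactly when it is filled in some ordering. We denote the smallest filled graph containing $G$ by $G^+$. The off-diagonal entries of the factor $L^*$ of $K^*$ vanish outside $G^+$ (Rose, 1970).

## 3. Priors with Exact Zeros

Suppose that $j$ and $l$ are nonadjacent and share an earlier neighbor. Then $K_{jl}=0$ requires a cancellation in (3). Even partial independence rules this out.

**Proposition 1** *Let the law of $K$ under $q$ be absolutely continuous with respect to $\mu$. Suppose that either*

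*(a) $L$ is independent of $D$, or*

*(b) the pairs $(D_k,L_{:,k})$, $k=1,\dots,p$, are independent.*

*Then $\mathcal E(K)$ is almost surely filled. If $q$ is LDL mean-field, then $\{e:q(K_e\ne0)>t\}$ is also filled for every $t\in[0,1)$.*

We next quantify how badly filled graphs approximate graphs without short cycles.

**Proposition 2** *Let $G$ be $\Delta$-regular, $\Delta\ge3$, with girth greater than $8R+2$ for an integer $R\ge1$. Every chordal graph $H$ on the same vertices satisfies*

$$F_1(H)\le\frac4{\Delta+2}+\sqrt{\frac8R}.\tag{4}$$

**Proof** See Appendices A and B. ■

Such graphs $G$ exist for all $\Delta$ and $R$ (Erdős and Sachs, 1963). The two propositions give the lower bound.

**Theorem 1** *Let $G$ be as in Proposition 2. Take any regular prior, any data set and any ordering, which may depend on the data. Let $q$ be any LDL mean-field distribution with finite KL divergence to the posterior. Then, for every $t\in[0,1)$, the graph $\{e:q(K_e\neq0)>t\}$ satisfies (4). Almost every graph drawn from $q$ does so as well.*

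**Proof** Finite divergence makes $q$ absolutely continuous with respect to the posterior, and hence to $\mu$. Apply Propositions 1 and 2. ■

The constant $4/(\Delta+2)$ is sharp. If $G$ is connected, order a spanning tree from the leaves to the root and support $L$ on that tree. The resulting graph has score $2(p-1)/(p-1+\Delta p/2)$, which tends to $4/(\Delta+2)$.

## 4. Continuous Shrinkage Priors

A continuous prior asks only for approximate cancellation in (3). The variational distribution can supply it by making every coordinate involved nearly deterministic, at a cost in entropy. Alternatively, it can accept a false edge. We now resolve this tradeoff.

### 4.1. The Variational Objective

Fix $p$, $K^*$ and $r>0$, and let $\tau^2=n^{-1-r}$. The prior is flat on the diagonal. Each off-diagonal entry has one of two densities $\pi$:

- **Spike-and-slab:** $\frac12\mathcal N(0,\tau^2)+\frac12\mathcal N(0,1)$. Set $\rho=r$.
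- **Horseshoe:** $\pi(x)\propto\tau^{-1}e^dE_1(d)$, where $d=x^2/(2\tau^2)$ and $E_1$ is the exponential integral. Set $\rho=1$.

As in BISN, $q(L_{jk})$ is Gaussian, $q(D_k)$ is Gamma, and each local scale or spike indicator has its own factor. Put $Q_e=\langle K_e^2\rangle$. Both priors are Gaussian scale mixtures. By the Gibbs variational principle, optimizing the factor of the local variable of $e$ contributes $\log\pi(\sqrt{Q_e})$. Up to a constant, the ELBO becomes

$$\mathcal L(q)=\langle\ell(K)\rangle+\sum_k(p-k)\langle\log D_k\rangle+\sum_e\log\pi\big(\sqrt{Q_e}\big)+h(q),\tag{5}$$

where the second term is the log-Jacobian and $h(q)$ is the entropy of $(L,D)$. For the horseshoe, this is the BISN objective with the global scale held at $\tau$.

For the spike-and-slab prior, the selected graph $\hat H$ consists of the pairs with variational slab probability above $1/2$. For the horseshoe, we set $\hat H=\{e:Q_e>n^{-1-r/2}\}$. This separates entries at the prior scale from entries at or above the noise level, and it is equivalent to thresholding the mean local shrinkage parameters.

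### 4.2. The Selected Graph

We call $K^*$ *generic* if $L^*_{jk}\ne0$ for all $jk\in G^+$ with $j>k$. This holds when all edge entries are negative, because no off-diagonal cancellation then occurs in elimination. Since $L_{jk}$ is rational in $K$, it holds for almost every $K^*$ with graph $G$, simultaneously for all orderings.

Let $C_k=\{k\}\cup\{j>k:jk\in G^+\}$. To first order at $K^*$, a coordinate $\theta$ of $(L,D)$ affects the off-diagonal entries in the set $\Gamma(\theta)$ given by

$$\Gamma(L_{jk})=\{jl:l\in C_k,\ l\ne j\},\qquad\Gamma(D_k)=\{jl:j,l\in C_k,\ j\ne l\}.\tag{6}$$

We say that $\theta$ is *free* in $H$ if $\Gamma(\theta)\subseteq H$, and we let $u(H)$ count the free coordinates. Since $jk\in\Gamma(L_{jk})$, the *deficiency* $\delta(H)=p+|H|-u(H)$ is nonnegative. It counts the coordinates among the $D_k$ and the $L_{jk}$, $jk\in H$, that are not free. Define

$$J(H)=|H|+\rho\,\delta(H),\qquad H\supseteq G.\tag{7}$$

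Let $H_-$ and $H_+$ be the intersection and the union of the minimizers of $J$.

**Theorem 2** *In the setting of Section 4.1, let $K^*$ be generic, and let $q_n$ maximize (5) up to $o_P(\log n)$. With probability tending to one,*

$$G\subseteq H_-\subseteq\hat H\subseteq H_+\subseteq G^+.$$

*Moreover, every coordinate that is not free in $H_+$ has variance at most $n^{-1-r+o_P(1)}$.*

**Proof** See Appendix C. ■

The first term of (7) is the BIC penalty. The second is the price of the factorization. If $J$ has a unique minimizer and $G\ne G^+$, the optimum must either select a false edge or give some coordinate $D_k$ a variance polynomially smaller than $1/n$.

**Corollary 1** *Under the assumptions of Theorem 2, the following hold in every ordering, with probability tending to one.*

*(a) If $\rho<1/(p+s)$, then $\hat H=G$. If $\rho>|G^+\setminus G|$, then $\hat H=G^+$.*

*(b) If $G$ is a cycle on $p\ge4$ vertices and $\rho\ge1$, then $\hat H=G^+$, which has $p-3$ false edges. This includes the horseshoe for every $r>0$.*

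*(c) If $p\ge4$ is even, $G$ is the complete graph minus a perfect matching, and $\rho>1/(p-3)$, then $\hat H$ contains a false edge.*

**Proof** See Appendix D. ■

Thus no exponent $r>0$ gives consistent selection for all graphs under either prior, even with the best ordering.

### 4.3. Fixed Points of BISN

Theorem 2 prescribes the global scale and concerns near-global optima. The next statement needs neither restriction.

**Proposition 3** *Let $p=4$ and let $G$ be a cycle, in any ordering. Let $l<j$ be the neighbors of vertex $1$. Consider a sequence of fixed points of the BISN updates, with $n\to\infty$, bounded $S$ and arbitrary values of the global shrinkage parameter. If $(L,D)$ converges to $(L^*,D^*)$ in mean square under these distributions, then*

$$\liminf_{n\to\infty}\ n\operatorname{Var}(K_{jl})>0,$$

*although $K^*_{jl}=0$.*

**Proof** See Appendix E. ■

## 5. Sparsity Determination in Mixed Coordinates

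We now show that positive definiteness and full factorization are compatible with non-chordal graphs. Let $A$ be the off-diagonal part of $K$, and let $\sigma$ be the diagonal of $\Sigma=K^{-1}$. This is a mixed parameterization in the sense of Dempster (1972) and Barndorff-Nielsen (1978). The following fact is classical, and we include its proof for completeness.

**Proposition 4** *The map $K\mapsto(A,\sigma)$ is a diffeomorphism from the positive definite cone onto $\mathbb R^{p(p-1)/2}\times(0,\infty)^p$. For fixed $A$, the map $\operatorname{diag}K\mapsto\sigma$ has absolute Jacobian determinant $\det(\Sigma\circ\Sigma)\le\prod_j\sigma_j^2$, where $\circ$ is the entrywise product.*

**Proof** See Appendix F. ■

Write $\|K\|_1=\sum_{j\ge k}|K_{jk}|$ and $b=\log(np)$. We use a prior of the type studied by Banerjee and Ghosal (2015), with $\mu$-density proportional to

$$\exp\big(-a|\mathcal E(K)|-\|K\|_1\big).\tag{8}$$

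It is regular, since $\det K\le\prod_jK_{jj}$. The variational family has independent coordinates

$$A_e\sim(1-w_e)\delta_0+w_e\,\mathcal N(m_e,v_e),\qquad\sigma_j\sim\text{Gamma},\tag{9}$$

with $w_e\in[0,1]$ and $\delta_0$ the point mass at zero. No constraint couples the parameters of different factors. Every member is supported on positive definite matrices, and the family is invariant under relabeling.

We measure estimation error by the Bhattacharyya distance

$$d_B(K)=\tfrac12\log\det\tfrac{K+K^*}{2}-\tfrac14\log\det K-\tfrac14\log\det K^*.$$

**Theorem 3** *Suppose that the eigenvalues of $K^*$ lie in $[1/\kappa,\kappa]$ and that $a\ge6b$. Let $\hat q$ be a measurable choice from (9) whose KL divergence to the posterior is within $pb$ of the infimum over (9). There is a constant $C$, depending only on $\kappa$, such that the following hold.*

*(a) $\mathbb E\langle d_B(K)\rangle\le C(p+s)a/n$.*

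*(b) Suppose also that $G$ has maximum degree at most $\Delta$, that $|K^*_e|\ge\beta$ on $G$, and that $a\le c_1n$ with $c_1=\beta^2/(44\pi^2\kappa^2\Delta^2)$. Then $\hat G=\{e:\hat w_e>1/2\}$ satisfies*

$$\mathbb E|\hat G\triangle G|\le C(p+s)\,b/a.$$

**Proof** See Appendix G. ■

With $a=6b$, part (a) gives the order $(p+s)\log(np)/n$. It needs no relation between $n$ and $p$, no tempering of the likelihood and no truncation of the prior's spectrum. Part (b) yields the separation.

**Corollary 2** *Fix $\Delta\ge3$. Let $G$ run through $\Delta$-regular graphs with girth tending to infinity, and let $K^*=I-\operatorname{Adj}(G)/(2\Delta)$. Use the prior (8) with $a=\sqrt{nb}$, and select the edges with variational inclusion probability above $1/2$.*

*Every LDL mean-field approximation with finite divergence has $F_1\le4/(\Delta+2)+o(1)$, uniformly in $n$. The approximation $\hat q$ of Theorem 3 has $\mathbb EF_1\to1$ whenever $n/\log p\to\infty$.*

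**Proof** The first claim is Theorem 1. For the second, take $\kappa=2$ and $\beta=1/(2\Delta)$. Since $b/n\to0$, eventually $6b\le a\le c_1n$. By (2) and Theorem 3(b), $1-\mathbb EF_1=\mathcal O(\sqrt{b/n})$. ■

## 6. Conclusion and Future Work

Placing a sparse prior on $K$ removes the ordering from the model, but an LDL mean-field approximation brings it back. With exact zeros, only chordal graphs can be selected. With the narrow continuous priors of Section 4, selection follows (7). Mixed coordinates remove the chordal ceiling while keeping independent factors and positive definiteness.

Two questions remain open. The ELBO of (9) has no closed form known to us, and we do not know whether it can be optimized at the quadratic cost per iteration of BISN. It would also be useful to extend Theorem 2 to growing dimension and a learned global scale.

## Appendix A. Proof of Proposition 1

We establish two almost sure implications.

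*First, $K_{jk}\ne0$ implies $L_{jk}\ne0$ for $j>k$.* We have $D_kL_{jk}=K_{jk}-\sum_{i<k}D_iL_{ji}L_{ki}$. The sum depends only on the first $k-1$ columns of $K$, and hence not on $K_{jk}$. By Fubini's theorem, $\{K_{jk}\ne0,\ L_{jk}=0\}$ is $\mu$-null.

*Second, $K_{jl}=0$ implies $L_{jk}L_{lk}=0$ for all $k$.* Consider case (a). For fixed off-diagonal entries, the map $\operatorname{diag}K\mapsto D$ is triangular with unit Jacobian. Hence $D$ has a density under $q$, and by independence it has the same density given $L$. Given $L$, expression (3) is a linear form in $D$. It vanishes with probability zero unless all its coefficients vanish.

In case (b), the summands $X_k=D_kL_{jk}L_{lk}$ are independent. Each is a homogeneous function of $K$ of degree one. For $c\ne0$, every ray from the origin meets $\{X_k=c\}$ at most once, so this set is $\mu$-null. Thus $X_k$ has no nonzero atom. Conditioning on the other summands gives $q(K_{jl}=0,\ X_k\ne0)=0$.

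Now let $k<l<j$, with $K_{jk}\ne0$ and $K_{lk}\ne0$. The first implication gives $L_{jk}L_{lk}\neq0$, and the second gives $K_{jl}\ne0$. So $\mathcal E(K)$ is filled.

Since $L_{kk}=1$, the two implications also show that $K_{jk}\ne0$ if and only if $L_{jk}\neq0$, almost surely. Under full factorization, the edge indicators are therefore independent. If $jk$ and $lk$ both have positive probability, then $jl$ must have probability one. This proves the last claim. ■

## Appendix B. Proof of Proposition 2

We use three standard facts (Diestel, 2017). The treewidth of a chordal graph is its clique number minus one. Treewidth does not increase under taking minors. A simple graph with $m$ vertices and treewidth at most $w$ has at most $wm$ edges. The contraction below follows the usual argument that large girth forces dense minors (Thomassen, 1983).

Write $|H|=tp$, where we may assume $t>0$, and choose an ordering in which $H$ is filled. For $w>0$, delete the vertices with more than $w$ later neighbors in $H$. There are at most $tp/w$ of them, and they meet at most $\Delta tp/w$ edges of $G$. The rest of $H$ is chordal with cliques of size at most $w+1$. Hence the remaining part $G'$ of $G\cap H$ has treewidth at most $w$.

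In each component of $G'$ that contains a cycle, choose a maximal set of centers at pairwise distance greater than $2R$. Assign each vertex to its nearest center, breaking ties by a fixed order of the centers. Each cell is connected and has radius at most $2R$. It contains the ball of radius $R$ about its center, so it has at least $R$ vertices.

By the girth assumption, each cell induces a tree, and two cells are joined by at most one edge. Contracting the cells gives a minor with at most $p/R$ vertices. Thus at most $wp/R$ edges run between cells. The cells and the tree components together contain at most $p$ edges. Taking $w=\sqrt{\Delta tR}$ gives

$$|G\cap H|\le p+\frac{wp}R+\frac{\Delta tp}w=p\Big(1+2\sqrt{\Delta t/R}\Big).$$

Also $|G\cap H|\le tp$. Since $t+\Delta/2\ge\sqrt{2\Delta t}$, we obtain

$$F_1(H)\le\frac{2\min(t,1)}{t+\Delta/2}+\frac{4\sqrt{\Delta t/R}}{t+\Delta/2}\le\frac4{\Delta+2}+\sqrt{\frac8R}.\qquad■$$

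## Appendix C. Proof of Theorem 2

Each $C_k$ is a clique of $G^+$. Hence $\Gamma(\theta)\subseteq G^+$ when $\theta=D_k$, and when $\theta=L_{jk}$ with $jk\in G^+$. It follows that $\delta(H\cap G^+)\le\delta(H)$, so every minimizer of $J$ lies in $G^+$.

Below, positive constants $c,C$ may depend on $p$, $K^*$ and $r$. We work on the event that the eigenvalues of $S$ lie in $[c,C]$, whose probability tends to one. Independence in (3) gives, for $j\ne l$,

$$\operatorname{Var}(K_{jl})=\sum_k\Big(\langle D_k^2\rangle\langle L_{jk}^2\rangle\langle L_{lk}^2\rangle-\langle D_k\rangle^2\langle L_{jk}\rangle^2\langle L_{lk}\rangle^2\Big).\tag{10}$$

**Step 1: logarithmic scales.** Put $T=r\log n$ and $\gamma=1+1/\rho$. Let $m_k$ and $\alpha_k$ be the mean and shape of $D_k$. Set $v_\theta=1/\alpha_k$ for $\theta=D_k$, and $v_\theta=m_k\operatorname{Var}(L_{jk})$ for $\theta=L_{jk}$. Define

$$\chi(z)=\min\big\{1,\ T^{-1}\log_+(z/\tau^2)\big\},\qquad x_\theta=\chi(v_\theta).$$

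For the horseshoe, put $y_e=\chi(Q_e)$. For the spike-and-slab prior, put $y_e=\mathbf 1\{e\in\hat H\}$. In the latter case, $e\in\hat H$ exactly when $Q_e$ exceeds a threshold of order $\tau^2\log n$. In both cases,

$$\hat H=\{e:y_e>1/2\},\qquad\chi(Q_e)\le y_e+o(1).$$

Both densities decrease on $(0,\infty)$ and satisfy

$$\log\pi\big(\sqrt{Q_e}\big)\le-\log\tau-\frac{\gamma T}2y_e+\frac14\log_+\frac{\tau^2}{Q_e}+C.\tag{11}$$

Put $\xi=0$ for the spike-and-slab prior and $\xi=-\log n$ for the horseshoe. For each fixed $z>0$, up to bounded terms,

$$\log\pi(z\tau)=-\log\tau,\quad\log\pi\Big(\frac z{\sqrt n}\Big)=-\log\tau-\frac{\gamma T}2,\quad\log\pi(z)=-\log\tau-\frac{\gamma T}2+\xi.\tag{12}$$

For the spike-and-slab prior, these follow from $\gamma T/2=-\log\tau$. For the horseshoe, use $1/(1+d)<e^dE_1(d)<\log(1+1/d)$ (Abramowitz and Stegun, 1964, 5.1.19–20), together with $\log(1+1/d)\le\min(1/d,4d^{-1/4})$.

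**Step 2: upper bound.** Let $\bar K=\langle L\rangle\langle D\rangle\langle L\rangle^T$ and

$$U=\operatorname{tr}(S\bar K)-\log\det(S\bar K)-p\ge0.$$

With $\psi$ the digamma function,

$$\langle\ell(K)\rangle=\ell(S^{-1})-\frac n2U-\frac n2\sum_k\big(\log\alpha_k-\psi(\alpha_k)\big)-\frac n2\sum_{j>k}S_{jj}v_{L_{jk}},\tag{13}$$

where $1/(2\alpha)\le\log\alpha-\psi(\alpha)\le1/\alpha$.

The pivots $m_k$ lie between the extreme eigenvalues of $\bar K$. Since $z-1-\log z\ge|\log z|-1$, we get $|\log m_k|\le C(1+U)$. We bound each entropy by that of a Gaussian with the same variance, and use $\langle\log D_k\rangle\le\log m_k$. This gives

$$\mathcal L\le\ell(S^{-1})-\Big(\frac n2-C\Big)U+\sum_\theta\Big(\frac12\log v_\theta-cnv_\theta\Big)+\sum_e\log\pi\big(\sqrt{Q_e}\big)+C.$$

By (10), $Q_{jk}\ge m_kv_{L_{jk}}$ for $j>k$. So the term $\log_+(\tau^2/Q_{jk})$ in (11) is at most $\log_+(\tau^2/v_{L_{jk}})+|\log m_k|$. Considering $v<\tau^2$, $\tau^2\le v\le1/n$ and $v>1/n$ separately shows that

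$$\tfrac12\log v-cnv+\tfrac14\log_+(\tau^2/v)\le\log\tau+\tfrac T2\chi(v)+C.$$

For large $n$, every $q$ in the family therefore satisfies

$$\mathcal L\le\ell(S^{-1})-\frac n4U+p\log\tau+\frac T2\Big(\sum_\theta x_\theta-\gamma\sum_ey_e\Big)+C.\tag{14}$$

If $Q_e\ge c$ for all $e\in G$, then $y_e=1$ on $G$. We may then use (12) in place of (11) on $G$, which adds $s\xi$ to the right side of (14).

**Step 3: lower bound.** Fix $G\subseteq H\subseteq G^+$. Let $q_H$ have means $(L^*,D^*)$, with $v_\theta=1/n$ if $\theta$ is free in $H$ and $v_\theta=\tau^2$ otherwise. Then $Q_e\le C$ on $G$, and $Q_e\le C/n$ outside $G$.

We claim that $Q_{jl}\le C\tau^2$ when $jl\notin H$. The mean of $K_{jl}$ is zero, so it suffices to bound each term $k\le\min(j,l)$ of (10).

- If $j,l\in C_k$, then $jl\in\Gamma(\theta)$ for each random factor $\theta$ in that term. None is free, so all their variances are $\mathcal O(\tau^2)$.
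- Otherwise, say $l\notin C_k$. Then $L^*_{lk}=0$ and $L_{lk}$ is not free, so $\langle L_{lk}^2\rangle=\mathcal O(\tau^2)$.

This proves the claim.

Each factor of $q_H$ has entropy $\frac12\log v_\theta+\mathcal O(1)$. The two sums in (13) contribute $\mathcal O(1)$. Also $nU=\mathcal O_P(1)$, because $\bar K=K^*$ and $S-(K^*)^{-1}=\mathcal O_P(n^{-1/2})$. By (12) and monotonicity of $\pi$,

$$\mathcal L(q_H)\ge\ell(S^{-1})+p\log\tau+\frac T2\big(u(H)-\gamma|H|\big)+s\xi-\mathcal O_P(1).\tag{15}$$

**Step 4: comparison.** For $q_n$, inequalities (14) and (15) give $U=\mathcal O_P(\log n/n)$. Hence $\bar K\to K^*$ and $(\langle L\rangle,\langle D\rangle)\to(L^*,D^*)$ in probability.

With probability tending to one, it follows that $Q_e\ge\bar K_e^2\ge c$ on $G$, so the sharper form of (14) applies. By genericity and (10), also $Q_e\ge cv_\theta$ whenever $e\in\Gamma(\theta)$. Thus

$$x_\theta\le\min_{e\in\Gamma(\theta)}y_e+o(1),\tag{16}$$

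where an empty minimum equals one.

For $0\le t<1$, let $H_t=\{e:y_e>t\}$, which contains $G$. Then

$$\sum_\theta\min_{e\in\Gamma(\theta)}y_e-\gamma\sum_ey_e=\int_0^1\big(u(H_t)-\gamma|H_t|\big)\,dt.$$

Note that $u(H)-\gamma|H|=p-J(H)/\rho$. Comparing the sharper form of (14) with (15) at a minimizer of $J$ yields

$$\int_0^1\big(J(H_t)-\min J\big)\,dt=o_P(1).$$

There are finitely many graphs, so the set of $t$ for which $H_t$ is not a minimizer has measure $o_P(1)$. Therefore $y_e\to1$ on $H_-$ and $y_e\to0$ outside $H_+$, in probability. This proves the inclusions. If $\theta$ is not free in $H_+$, then (16) gives $x_\theta=o_P(1)$, which is the variance bound. ■

## Appendix D. Proof of Corollary 1

(a) If $\rho<1/(p+s)$, then $J(G)\le s+\rho(p+s)<s+1$, so $G$ is the unique minimizer. Next, $\delta(G^+)=0$. If $G\subseteq H\subsetneq G^+$, a missing pair $jk\in G^+$ with $j>k$ prevents $D_k$ from being free. Then $J(H)\ge s+\rho$, which exceeds $J(G^+)$ when $\rho>|G^+\setminus G|$.

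(b) Eliminating a vertex from a cycle of length at least four adds one chord and leaves a shorter cycle. Thus $C_1,\dots,C_{p-2}$ are the triangles of a triangulation of the $p$-gon. Its $p-3$ chords correspond to the edges of the dual tree. If $H$ omits $m\ge1$ chords, these touch at least $m+1$ triangles $C_k$, and the corresponding $D_k$ are not free. So $J(H)-J(G^+)\ge-m+\rho(m+1)>0$.

(c) Let $jl$ be the non-edge whose earlier endpoint is latest. At least $p/2-1$ vertices $k$ precede both $j$ and $l$. For each of them,

$$\Gamma(L_{jk})\setminus G=\Gamma(L_{lk})\setminus G=\{jl\}.$$

Adding $jl$ to any $H\supseteq G$ that omits it therefore increases $u$ by at least $p-2$. The change in $J$ is at most $1-\rho(p-3)<0$. Hence $jl\in H_-$. ■

## Appendix E. Proof of Proposition 3

In the notation of Yu et al. (2020), let $\Lambda_e=\langle\omega\rangle\langle\lambda_e\rangle$. At a fixed point, their equation (30) gives $d_e=\langle\omega\rangle Q_e/2$. Their equation (20) and the bound $e^dE_1(d)>1/(1+d)$ give $\langle\lambda_e\rangle<1/d_e$. Hence

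$$\Lambda_eQ_e<2,\tag{17}$$

whatever the value of $\langle\omega\rangle$. With $V_{ik}=\operatorname{Var}(L_{ik})$, their equations (25) and (32) give

$$1=nS_{ii}\langle D_k\rangle V_{ik}+\sum_{h\ne i}\Lambda_{ih}\langle D_k^2\rangle\langle L_{hk}^2\rangle V_{ik}.\tag{18}$$

Add (18) over $(i,k)=(l,1),(j,1),(j,l)$. Every pair $ih$ that occurs is a true edge, except $jl$. On true edges, $Q_e$ is bounded below, so $\Lambda_e=\mathcal O(1)$ by (17). These terms are $o(1)$, because the variances tend to zero.

By (10), the total coefficient of $\Lambda_{jl}$ is at most $\operatorname{Var}(K_{jl})+\langle D_1^2\rangle V_{j1}V_{l1}$. Since $L^*_{j1}L^*_{l1}\ne0$, equation (10) also gives

$$\operatorname{Var}(K_{jl})\ge c\,(V_{l1}+V_{j1}+V_{jl}).$$

The coefficient is therefore at most $(1+o(1))Q_{jl}$. Using (17) once more, we conclude that

$$3\le Cn\operatorname{Var}(K_{jl})+2+o(1).\qquad■$$

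## Appendix F. Proof of Proposition 4

Given $(A,\sigma)$, consider $z\mapsto\sigma^Tz-\log\det(A+\operatorname{diag}z)$ on the nonempty convex set where $A+\operatorname{diag}z\succ0$. The function is strictly convex and diverges at the boundary. By Hadamard's inequality it is at least $\sum_j(\sigma_jz_j-\log z_j)$, so it also diverges at infinity. It thus has exactly one stationary point, and stationarity means $\operatorname{diag}(K^{-1})=\sigma$.

Finally, $\partial\sigma_j/\partial K_{kk}=-\Sigma_{jk}^2$. The matrix $\Sigma\circ\Sigma$ is positive definite by the Schur product theorem. The inverse function theorem and Hadamard's inequality complete the proof. ■

## Appendix G. Proof of Theorem 3

Constants $C$ depend only on $\kappa$. Identify $q$ with its $\mu$-density. Up to a term independent of $q$, its KL divergence to the posterior is

$$\mathcal F(q)=\big\langle\ell(K^*)-\ell(K)+a|\mathcal E(K)|+\|K\|_1+\log q(K)\big\rangle.$$

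**Lemma 1** *The family (9) contains a nonrandom $q_0$ with $\mathbb E\mathcal F(q_0)\le as+C(p+s)b$.*

**Proof** Put $\varepsilon=1/(2n)$. Let $A_e\sim\mathcal N(K^*_e,\varepsilon^2)$ on $G$ and $A_e=0$ elsewhere. Let $\sigma_j$ have mean $\sigma_j^*$ and shape $\varepsilon^{-2}\ge4$. Its standard deviation is at most $\kappa\varepsilon$, and $\langle\sigma_j^{\pm2}\rangle\le C$.

From $|\Sigma_{jk}|\le\sqrt{\sigma_j\sigma_k}$ and $(K\Sigma)_{jj}=1$, we obtain

$$0<K_{jj}\le\sigma_j^{-1}+\sum_k|A_{jk}|\sqrt{\sigma_k/\sigma_j}.$$

Hence $\langle K_{jj}^2\rangle^{1/2}\le C(1+\deg j)$ and $\langle\|K\|_1\rangle\le C(p+s)$.

A KL divergence is at most its symmetrization, so

$$\begin{aligned}\frac2n\mathbb E\big[\ell(K^*)-\ell(K)\big]&\le\operatorname{tr}\big[(K-K^*)(\Sigma^*-\Sigma)\big]\\&=2\sum_{e\in G}(A_e-K_e^*)(\Sigma_e^*-\Sigma_e)+\sum_j(K_{jj}-K^*_{jj})(\sigma_j^*-\sigma_j).\end{aligned}$$

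By the Cauchy–Schwarz inequality, the $q_0$-mean of the right side is at most $C\varepsilon(p+s)$.

Each of the $p+s$ nondegenerate factors has entropy at least $\log\varepsilon-C$. By Proposition 4 and Jensen's inequality,

$$-\langle\log q_0(K)\rangle\ge(p+s)(\log\varepsilon-C)-2\sum_j\langle\log\sigma_j\rangle\ge-C(p+s)b.$$

Summing these bounds proves the lemma. ■

The next lemma uses a weighted discretization in the manner of Barron and Cover (1991).

**Lemma 2** *There is a random variable $Z$ with $\mathbb EZ\le Cpb$ such that, for every $q$,*

$$\mathcal F(q)\ge\big\langle2n\,d_B(K)+(a-5b)|\mathcal E(K)|\big\rangle-Z.$$

**Proof** Define

$$W(K)=\frac{\ell(K)-\ell(K^*)}2+n\,d_B(K)=\frac n2\log\frac{\det\big((K+K^*)/2\big)}{\det K^*}-\frac n4\operatorname{tr}\big[S(K-K^*)\big].$$

A Gaussian integral gives $\mathbb Ee^{W(K)}=1$ for each $K\succ0$.

Let $\eta=1/(np)$, and let $\mathcal K$ be the set of positive definite matrices with entries in $\eta\mathbb Z$. Set

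$$Z_0=\log\sum_{K'\in\mathcal K}\exp\Big(W(K')-2b|\mathcal E(K')|-\tfrac14\|K'\|_1\Big).$$

Jensen's inequality and an entrywise summation give

$$\mathbb EZ_0\le p\log(4np)+\binom p2\log\Big(1+\frac8{np}\Big)\le p(b+6).$$

Given $K\succ0$, form $K'$ by rounding the off-diagonal entries toward zero and rounding each $K_{jj}+p\eta$ upward, both to $\eta\mathbb Z$. By Gershgorin's theorem, $0\preceq K'-K\preceq(2/n)I$. Moreover, $\mathcal E(K')\subseteq\mathcal E(K)$ and $\|K'\|_1\le\|K\|_1+2p$. Monotonicity of the determinant gives $W(K)\le W(K')+\frac12\operatorname{tr}S$. Hence, simultaneously for all $K$,

$$2W(K)\le4b|\mathcal E(K)|+\tfrac12\|K\|_1+2Z_0+p+\operatorname{tr}S.$$

Substituting $\ell(K^*)-\ell(K)=2n\,d_B(K)-2W(K)$ into $\mathcal F$ yields

$$\mathcal F(q)\ge\big\langle2n\,d_B(K)+(a-5b)|\mathcal E(K)|\big\rangle+\big\langle\log(q/g)\big\rangle-2Z_0-p-\operatorname{tr}S,$$

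where $g(K)=\exp(-b|\mathcal E(K)|-\|K\|_1/2)$. We have

$$\int g\,d\mu\le2^p\Big(1+\frac4{np}\Big)^{\binom p2}\le e^{3p},$$

so $\langle\log(q/g)\rangle\ge-3p$. Take $Z=2Z_0+4p+\operatorname{tr}S$. ■

Let $N_+=|\mathcal E(K)\setminus G|$ and $N_-=|G\setminus\mathcal E(K)|$ count the false and the missed edges.

**Lemma 3** *Under the degree and edge-weight assumptions of part (b), $N_+<2N_-$ implies $d_B(K)\ge c_1N_-$.*

**Proof** The missed edges contain a matching of size $m\ge N_-/(2\Delta)$. Say that two edges of this matching conflict if an edge of $G\cup\mathcal E(K)$ joins them. There are at most $\Delta m+N_+\le5\Delta m$ conflicts. By Turán's theorem, there is a conflict-free subset of size at least

$$\frac m{1+10\Delta}\ge\frac{N_-}{22\Delta^2}.$$

On its endpoints, $K$ is diagonal and $K^*$ is block diagonal with $2\times2$ blocks.

The quantity $d_B(K)$ is also the Bhattacharyya distance between the centered Gaussians with *covariances* $K$ and $K^*$. This distance does not increase under marginalization and is additive over independent blocks. Within each block, the two coordinates have the same sign with probability $1/2$ under $K$. Under $K^*$, that probability is $1/2+\arcsin(\varrho)/\pi$, where $|\varrho|\ge\beta/\kappa$. The Bhattacharyya distance is at least half the squared total variation distance. Each block therefore contributes at least $\beta^2/(2\pi^2\kappa^2)$. ■

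We can now prove the theorem. Since $\mathcal F(\hat q)\le\mathcal F(q_0)+pb$ and $|\mathcal E(K)|=s+N_+-N_-$, Lemmas 1 and 2 give

$$\mathbb E\big\langle2n\,d_B(K)+(a-5b)(N_+-N_-)\big\rangle\le C(p+s)b.\tag{19}$$

Part (a) follows from $N_+-N_-\ge-s$.

For part (b), we claim that the integrand in (19) is at least $(a-5b)(N_++N_-)/3$. If $N_+\ge2N_-$, this follows from $d_B\ge0$. Otherwise, Lemma 3 and $a\le c_1n$ give $2n\,d_B(K)\ge2aN_-$, which again proves the claim. As $a-5b\ge a/6$, we obtain

$$\mathbb E\langle N_++N_-\rangle\le C(p+s)b/a.$$

Each pair that $\hat G$ misclassifies contributes at least $1/2$ to $\langle N_++N_-\rangle$. This proves part (b). ■
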